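# Empirical Bayes Recovery of Unimodal Effects under General Heteroscedastic Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of individual effects $X_j$ from $W_j=X_j+U_j$, $j=1,\ldots,n$. The effects come from an unknown distribution that is unimodal about zero. The errors are independent, with known distributions that may all be different. Accuracy is measured by the regret relative to the oracle posterior mean. We assume nothing about the tails of the effects, or about the zeros or decay of the error characteristic functions.

If the effects have a bounded density and the errors obey a common exponential or stretched exponential tail bound, the average regret is at most $n^{-1/2}$ times a power of $\log n$, whatever the error distributions are. This covers discrete errors, and errors under which the effect distribution is not identified. If the errors are also unimodal, the standardized regret has the same rate with no bound on the density and no restriction on the error scales. For heteroscedastic Normal or Laplace errors the rate improves to $n^{-2/3}$, again up to logarithms. Lower bounds show that both exponents are sharp, the first already for uniform errors.

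**Some Key Words**: Deconvolution; Empirical Bayes; Inversion inequality; Minimax regret; Regression calibration; Unimodality.

**Short title**: Recovery of Unimodal Effects

## 1 Introduction

Su et al. (2020) considered the measurement error model $W=X+U$ for estimated effect sizes in genomics. They argued that the true effects have a unimodal distribution with a narrow peak and possibly heavy tails, and that the errors are heteroscedastic. Their theory gives posterior consistency for the distribution of $X$ under homoscedastic Normal or Laplace errors, provided $X$ has sufficiently many moments.

A principal use of an estimated effect distribution is to correct the individual observations through $E(X\mid W)$. This is the empirical Bayes problem of Robbins (1956), and the same function drives regression calibration. Deconvolution theory is discouraging about the first step. Rates are logarithmic for Normal errors and depend in general on the decay of the error characteristic function (Carroll and Hall, 1988; Fan, 1991). If that function vanishes on an interval, even identification can fail. We ask how much of this difficulty carries over to the individual effects when all that is known about their distribution is its unimodality.

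For Normal errors, fast regret rates were obtained by Jiang and Zhang (2009). Soloff et al. (2025) allow unequal variances that are bounded above and below, and Chen and Wu (2026) sharpen the underlying inequalities. Such rates need tail conditions. Liu (2026) shows that under $E|X|^p\le\tau^p$, $\tau\ge1$, the minimax regret is of order $\min\{1,(\tau/n)^{p/(p+1)}\}$, so no rate holds over all effect distributions. Unimodal priors are widely used in practice following Stephens (2017), but we know of no minimax regret theory for them.

Less is known for other errors. Pensky (1997) studied empirical Bayes estimation in location families. Raphan and Simoncelli (2011) and Torres (2026) express posterior means through the observed density. The denoising bounds of Vashistha et al. (2026) inherit the rate of the underlying deconvolution. That prediction can be easier than deconvolution was shown in a regression setting by Carroll et al. (2009).

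We prove the following for known, independent errors and effects that are unimodal about zero. Rates are given up to logarithms, and the first two are stated here for errors with exponential or stretched exponential tails. Polynomial error tails are also covered, at slower rates.

1. If the effects have a bounded density and the error scales have a common upper bound, regret $n^{-1/2}$ is attainable for every collection of error distributions (Theorem 1).
2. If the errors are unimodal, regret $n^{-1/2}$ is attainable relative to each error's own scale, uniformly over all unimodal effect distributions and all configurations of scales (Theorem 2).
3. For Normal or Laplace errors with arbitrary variances, the standardized rate is $n^{-2/3}$ (Theorem 3).
4. No fixed error distribution with finite positive variance permits a rate faster than $n^{-2/3}$. A simple zero of its characteristic function rules out any rate faster than $n^{-1/2}$ (Theorem 4).

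The reason is that deconvolution involves the reciprocal $1/\phi$ of an error characteristic function, while the posterior mean involves only $\phi'/\phi$. After mild regularization, this ratio has a local integral of polylogarithmic size for every bounded error. The same is true for a vector of $n$ different characteristic functions. Unimodality turns this fact into a regret bound and removes the need for tail conditions on $X$.

Section 2 sets out the model, Section 3 contains the results, and Section 4 discusses their limitations. The longer proofs are in the Appendix.

## 2 Model Specification

Let $W_j=X_j+U_j$ for $j=1,\ldots,n$, with $n\ge4$. All the $X_j$ and $U_j$ are independent. The $X_j$ have an unknown distribution $F_0$, and each $U_j$ has a known distribution with finite variance. We write $\phi_j$ for the characteristic function of $U_j$, $\phi_F$ for that of a distribution $F$, and $\phi_0=\phi_{F_0}$.

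Let $\mathcal U$ be the class of distributions unimodal about zero. A member consists of a possible atom at zero and a density $f$ that is nonincreasing in $|x|$ on each half-line. Symmetry is not required. By Khinchine's theorem (Feller, 1971), these are the laws of $\theta V$, with $V$ uniform on $(0,1)$ and independent of the real random variable $\theta$. Monotonicity and the identity $\omega\phi_F(\omega)=\int_0^\omega E e^{iy\theta}dy$ give
$$
f(x)\le 1/|x|,\qquad |\omega\phi_F'(\omega)|\le2. \tag{1}
$$

Put $s_{0j}(w)=E(U_j\mid W_j=w)$. The oracle estimator is $X_j^*=W_j-s_{0j}(W_j)$, which is defined even if $X_j$ has no mean. An estimator $\widehat X_j$ may use all the data. Because $s_{0j}(W_j)=E(U_j\mid W_1,\ldots,W_n)$, its regret is
$$
r_j=E(\widehat X_j-X_j)^2-E(X_j^*-X_j)^2=E(\widehat X_j-X_j^*)^2 .
$$

## 3 Theoretical Analysis

### 3.1 Goal and Background

We seek finite-sample bounds on the average regret. Throughout, $L=\log n$, $|\cdot|$ is the Euclidean norm, and $v^*(\omega)=\int e^{i\omega w}v(w)dw$. The constants $C$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute except in the lower bounds.

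**Condition 1.** $F_0\in\mathcal U$.

**Condition 2.** The numbers $A_j>0$ satisfy $E\{U_j^2I(|U_j|>A_j)\}\le A_j^2n^{-1/2}$.

Condition 2 only fixes a scale for each error, and such numbers always exist. If $E\exp(|U_j/\sigma_j|^\alpha)\le2$ for some $\alpha>0$, one may take $A_j=C_\alpha\sigma_jL^{1/\alpha}$. If $E|U_j|^k\le\sigma_j^k$ for some $k>2$, one may take $A_j=\sigma_jn^{1/(2k)}$.

Let $U_j^\circ$ have the law of $U_j$ given $|U_j|\le A_j$, with characteristic function $\phi_j^\circ$. Then $|\phi_j-\phi_j^\circ|\le2n^{-1/2}$.

The next lemma, proved in Appendix A.1, replaces the usual smoothness assumptions on the errors.

**Lemma 1.** *Let $\Phi$ be the vector of characteristic functions of at most $n$ random variables, each taking values in $[-1,1]$. For every interval $J$ of length one,*
$$
\int_J\frac{|\Phi'(\omega)|}{\{1+|\Phi(\omega)|^2\}^{1/2}}\,d\omega\lesssim L^2 .
$$

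### 3.2 Regret for Arbitrary Error Distributions

In this section $A_j=A$ for all $j$. To define the estimator, rescale so that $A=1$.

Let $D=\lceil\log_2n\rceil$. Let $\mathcal G$ be the finite class of positive functions $g$ on $[-2n,2n)$ such that

- $g$ is constant on each cell $[l/n,(l+1)/n)$;
- $g$ is nonincreasing in $|x|$ on each half-line;
- $\log g$ takes values in $[-2D,D]\cap2^{-D}\mathbb Z$.

Each $g$ defines a vector $s_g=(s_{g1},\ldots,s_{gn})$ of rules,
$$
s_{gj}(w)=\frac{E\{U_j^\circ g(w-U_j^\circ)\}}{E\{g(w-U_j^\circ)\}}\quad(|w|\le n),\qquad s_{gj}(w)=0\quad(|w|>n).
$$
We select $g$ by minimizing an estimate of the risk, in the spirit of Stein (1981). Put
$$
H(\omega)=1+|\omega|+\sum_k|\phi_k^\circ(\omega)|^2,\qquad 
\widetilde\phi(\omega)=H(\omega)^{-1}\sum_k\overline{\phi_k^\circ(\omega)}\,e^{i\omega W_k}.
$$
This is the estimator of Delaigle and Meister (2008) with a ridge, a device used in deconvolution by Hall and Meister (2007). For a vector $v$ of real integrable functions define the real number
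$$
\widehat T(v)=\frac{1}{2\pi i\,n}\sum_j\int(1-|\omega|/n)_+\,v_j^*(-\omega)\,\phi_j^{\circ\prime}(\omega)\,\widetilde\phi(\omega)\,d\omega. \tag{2}
$$
Let $\widehat g$ minimize $n^{-1}\sum_js_{gj}(W_j)^2-2\widehat T(s_g)$ over $\mathcal G$, and set
$$
\widehat X_j=W_j-s_{\widehat gj}(W_j)-E(U_j^\circ)I(|W_j|>n). \tag{3}
$$

**Theorem 1.** *Assume Conditions 1 and 2 with $A_j=A$. Suppose that $F_0$ has a density bounded by $\kappa/A$, where $\kappa\ge1$. The estimator (3), which does not use $\kappa$, satisfies*
$$
n^{-1}\sum_jr_j\le C\kappa A^2L^{11/2}n^{-1/2}.
$$

*Proof.* Take $A=1$. Since $r_j\lesssim1$, we may assume $\kappa\le n^{1/2}$. Let $T_n(v)=n^{-1}\sum_jU_jv_j(W_j)$.

With $g$ in place of $\widehat g$, the realized average squared error of (3) is $n^{-1}\sum_js_{gj}(W_j)^2-2T_n(s_g)$ plus a term free of $g$. The average regret of $\widehat g$ therefore exceeds that of any fixed $g_0$ by at most $4E\max_g|\widehat T(s_g)-T_n(s_g)|$. Appendix A.2 exhibits a $g_0$ with regret $O(n^{-1/2})$ and shows that
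$$
E\max_{g\in\mathcal G}|\widehat T(s_g)-T_n(s_g)|\lesssim\kappa L^{11/2}n^{-1/2}. \tag{4}
$$
This completes the proof. ∎

**Remark 1.** The theorem applies when $F_0$ is not identified. Take a real, even, nonzero function $k$ with $k^*$ supported in $[-1,1]$ and $|k(x)|\le\exp(-|x|^{1/2})$; such functions exist by Ingham (1934). Let
$$
\psi(x)=c\int_{|x|}^\infty yk(y)^2dy,\qquad f(x)=c\int_{|x|}^\infty yk(y)^2(1+\cos5y)\,dy,
$$
where $c$ makes $\psi$ a density. Differentiating shows that $\psi^*$ vanishes outside $[-2,2]$ and that $f^*=\psi^*$ on $(-3,3)$. Thus $f$ and $\psi$ are distinct bounded symmetric unimodal densities, and under errors with density $\psi$ they give the same law of $W$.

### 3.3 An Inversion Inequality for Unimodal Errors

Su et al. (2020) take the errors to be unimodal too. In that case we can dispense with both the bound on the peak of $F_0$ and the common scale $A$.

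**Condition 3.** The distribution of each $U_j$ belongs to $\mathcal U$.

For $F\in\mathcal U$ and $X\sim F$, define the rule
$$
s_{Fj}(w)=\begin{cases}0,&|w|<A_j/n,\\ E(U_j^\circ\mid X+U_j^\circ=w),&A_j/n\le|w|\le nA_j,\\ E(U_j^\circ),&|w|>nA_j,\end{cases} \tag{5}
$$
using the version of the conditional expectation fixed in Appendix A.3. Put $\Omega_j=[n^{-2}/A_j,\,n^2/A_j]$ and $\Omega=\bigcup_j\Omega_j$, and let
$$
\mathcal K(\epsilon)=\Big\{F\in\mathcal U:\ n^{-1}\sum_j|\phi_j(\omega)|^2|\phi_F(\omega)-\phi_0(\omega)|^2\le\epsilon^2\ \text{ for all }\omega\in\Omega\Big\}.
$$

**Lemma 2.** *Assume Conditions 1–3 and let $\epsilon\ge n^{-1/2}$. There are nonrandom Borel functions $e_j$ such that $|s_{Fj}(w)-s_{0j}(w)|\le e_j(w)$ for all $F\in\mathcal K(\epsilon)$ and all $w$, and*
$$
n^{-1}\sum_jA_j^{-2}E\,e_j(W_j)^2\lesssim\epsilon L^{11/2}.
$$

The proof is in Appendices A.3 and A.4. Since the envelope $e_j$ is nonrandom, the lemma applies to rules fitted and evaluated on the same data.

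Specifically, let $\Pi$ be any probability measure on $\mathcal U$ computed from the data, and put $\widehat X_j=W_j-\int s_{Fj}(W_j)\,d\Pi(F)$. Any statistic $Z\in[0,1]$ satisfies $E\{Zs_{0j}(W_j)^2\}\le E(ZU_j^2)\le A_j^2(EZ+n^{-1/2})$. Taking $Z=\Pi\{\mathcal K(\epsilon)^c\}$ and using Jensen's inequality gives
$$
n^{-1}\sum_jr_j/A_j^2\lesssim\epsilon L^{11/2}+E\,\Pi\{\mathcal K(\epsilon)^c\}. \tag{6}
$$

**Remark 2.** The quantity $|\phi_j(\phi_F-\phi_0)|$ is at most the $L_1$ distance between the two laws of $W_j$. Hence (6) converts any posterior contraction rate $\epsilon\ge n^{-1/2}$ for the observed densities into a regret bound that is linear in $\epsilon$. For comparison, under Normal errors the inversion inequality of Su et al. (2020) for the latent distribution gives $1/\log(1/\epsilon)$.

To make $\epsilon$ nearly $n^{-1/2}$ we use minimum distance. Let $S(\omega)=\sum_j|\phi_j(\omega)|^2$ and
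$$
Q(F)=\max_\omega\frac{\big|\sum_j\overline{\phi_j(\omega)}\{e^{i\omega W_j}-\phi_j(\omega)\phi_F(\omega)\}\big|}{\{1+S(\omega)\}^{1/2}},
$$
where the maximum is over the grid $\Omega\cap\{e^{l/n}:l\in\mathbb Z\}$. Let $\widehat F$ be the first member of a fixed weakly dense sequence in $\mathcal U$ with $Q(\widehat F)\le\inf_{\mathcal U}Q+1$.

**Theorem 2.** *Under Conditions 1–3, the estimator $\widehat X_j=W_j-s_{\widehat Fj}(W_j)$ satisfies*
$$
n^{-1}\sum_jr_j/A_j^2\le CL^6n^{-1/2}.
$$

*Proof.* The grid has $O(n^2L)$ points. By Hoeffding's inequality, $Q(F_0)\lesssim L^{1/2}$ with probability at least $1-1/n$. On this event $\Delta=\phi_{\widehat F}-\phi_0$ satisfies, at each grid point,
$$
S^{1/2}|\Delta|\le\frac{S|\Delta|}{(1+S)^{1/2}}+2\le Q(\widehat F)+Q(F_0)+2\lesssim L^{1/2}.
$$
By (1), the derivative of the vector $(\phi_j\Delta)_{j\le n}$ with respect to $\log\omega$ has norm at most $8n^{1/2}$. The bound therefore extends to all of $\Omega$, and $\widehat F\in\mathcal K\{C(L/n)^{1/2}\}$. Apply (6) with $\Pi$ the point mass at $\widehat F$. ∎

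### 3.4 Theory for Normal and Laplace Errors

**Theorem 3.** *Let $U_j=\sigma_jZ_j$, where the $\sigma_j$ are any known positive numbers and the $Z_j$ are all standard Normal or all standard Laplace. There is an estimator such that, for every $F_0\in\mathcal U$,*
$$
n^{-1}\sum_jr_j/\sigma_j^2\le CL^6n^{-2/3}.
$$

The estimator again has the form (5), with a minimum distance fit on intervals. It is constructed and analyzed in Appendix A.5. For Normal errors, unimodality thus yields the same exponent as a bounded second moment does in Liu (2026), without requiring any moment or any bound on the scale of the effects.

### 3.5 Lower Bounds

**Theorem 4.** *Let the errors have a common distribution with finite positive variance and characteristic function $\phi$, and fix $B>0$. Let $\mathcal R_n$ be the minimax value of $n^{-1}\sum_jr_j$ over symmetric unimodal densities bounded by $B$. There is a $c>0$, depending on the error distribution, such that for all large $n$:*

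*(a) $\mathcal R_n\ge cn^{-2/3}$;*

*(b) $\mathcal R_n\ge cn^{-1/2}$, provided that $\phi(\omega_0)=0\ne\phi'(\omega_0)$ for some real $\omega_0$.*

The proof is in Appendix A.6. Part (a) shows that the exponent in Theorem 3 is optimal. Part (b) applies to uniform errors, for which $A$ is a constant, so the exponent in Theorems 1 and 2 is optimal as well.

## 4 Discussion

Consider a fixed nondegenerate error distribution with exponential or stretched exponential tails, and unimodal effect densities with a common bound. Theorems 1 and 4 place the minimax regret between $n^{-2/3}$ and $n^{-1/2}$, up to logarithms, and both ends occur. The distinction between ordinary-smooth and super-smooth errors does not determine this rate. Normal and Laplace errors share one exponent, and uniform errors are harder than either.

The results have limits. They concern individual effects and do not improve rates for estimating $F_0$. They assume independent errors with known laws, so they do not account for linkage disequilibrium. The powers of $\log n$ have not been optimized, and the bounds are not intended for numerical use.

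The criteria behind Theorems 2 and 3 are convex in $F$. The estimator of Theorem 1 searches a very large finite class, and we do not provide an efficient algorithm for it. We also do not know whether its factor $\kappa$ can be removed for errors that are not unimodal.

## Appendix

### A.1 Proof of Lemma 1

We bound the length of a curve by counting zeros, a classical idea from integral geometry; see Edelman and Kostlan (1995).

Every derivative of $\Phi$ has norm at most $n^{1/2}$. Choose $m\lesssim L$ with $m!\ge n^{1/2}$, and let $\Lambda$ be the Taylor polynomial of $\Phi$ of degree $m$ at the midpoint of $J$. On $J$ we have $|\Phi-\Lambda|\le1$ and $|\Phi'-\Lambda'|\le1$.

Regard $\Gamma=(1,\Lambda)$ as a real vector, and put $\gamma=\Gamma/|\Gamma|$. The integrand is at most $1+3^{1/2}|\Gamma'|/|\Gamma|$, and
$$
|\Gamma'|/|\Gamma|\le|(\log|\Gamma|)'|+|\gamma'|.
$$
The polynomial $|\Gamma|^2$ has at most $2m$ intervals of monotonicity, and $1\le|\Gamma|\le n^{1/2}+2$ on $J$. The first term therefore has integral $O(mL)$.

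The curve $\Gamma$ lies in a subspace of dimension at most $m+1$. In an orthonormal basis of that subspace, each coordinate of $\gamma'$ is a polynomial of degree less than $3m$ divided by $|\Gamma|^3$. Each coordinate of $\gamma$ takes values in $[-1,1]$, so it has total variation at most $6m$. Hence $\int_J|\gamma'|\le6m(m+1)$. ∎

### A.2 Completion of the Proof of Theorem 1

We first record the cost of truncation. Drop the index $j$ and take $A=1$. Let $X\sim F_0\in\mathcal U$ and $W^\circ=X+U^\circ$, and let $s_0^\circ(w)$ be a version of $E(U^\circ\mid W^\circ=w)$ bounded by one.

**Lemma A.1.** *Suppose $\delta=E\{U^2I(|U|>1)\}\le1/2$.*

*(i) For every Borel function $e$ with $0\le e\le2$,*
$$E\{e(W)+|s_0^\circ(W)-s_0(W)|\}^2\le2E\,e(W^\circ)^2+16\delta.$$

*(ii) $E[\{s_0^\circ(W^\circ)-EU^\circ\}^2I(|W^\circ|>n)]\lesssim1/n$.*

*Proof.* (i) We have $Ee(W)^2\le Ee(W^\circ)^2+4\delta$. The function $s_0^\circ$ is the best predictor of $U$ on the event $|U|\le1$. Therefore
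$$
E(s_0^\circ-s_0)^2(W)=E\{s_0^\circ(W)-U\}^2-E\{s_0(W)-U\}^2\le E[\{s_0^\circ(W)-U\}^2I(|U|>1)]\le4\delta .
$$

(ii) Let $f_0$ be the density of $F_0$ away from zero. For $w>n$, the variable $W^\circ$ has density $p(w)=Ef_0(w-U^\circ)$. Almost everywhere on this range,
$$
|s_0^\circ(w)-EU^\circ|\,p(w)=\big|E[(U^\circ-EU^\circ)\{f_0(w-U^\circ)-f_0(w+1)\}]\big|\le2\{f_0(w-1)-f_0(w+1)\}.
$$
The right side integrates to at most $4f_0(n-1)\le4/(n-1)$. Use $|s_0^\circ-EU^\circ|\le2$, and treat $w<-n$ in the same way. ∎

#### A.2.1 Choice of $g_0$

On each cell replace $f_0$ by its infimum, raise this to $e^{-2D}$ if necessary, and round the logarithm down to a multiple of $2^{-D}$. The result is some $g_0\in\mathcal G$ with $\int_{-2n}^{2n}|g_0-f_0|\lesssim\kappa/n$.

Among functions $s$ bounded by one, $s_{g_0j}$ minimizes
$$
\int E[\{s(x+U_j^\circ)-U_j^\circ\}^2I(|x+U_j^\circ|\le n)]\,g_0(x)\,dx .
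$$
The expectation is at most 4 and vanishes for $|x|>n+1$. So in the model with error $U_j^\circ$, the excess risk of $s_{g_0j}$ on $|w|\le n$ is $O(\kappa/n)$. By Lemma A.1, the rule (3) with $g_0$ has regret $O(\kappa/n+n^{-1/2})=O(n^{-1/2})$.

#### A.2.2 Proof of (4)

Let $T(v)=n^{-1}\sum_jE\{U_j^\circ v_j(X+U_j^\circ)\}$. We compare both $T_n$ and $\widehat T$ with $T$.

*The chain.* For $0\le l\le D$, let $g_{[l]}$ be obtained by rounding $\log g$ down to a multiple of $t=2^{-l}$. Then $s_g$ is the sum of $s_{g_{[0]}}$ and the links $s_{g_{[l]}}-s_{g_{[l-1]}}$. We count $s_{g_{[0]}}$ as the link at level zero.

A link at level $l$ is uniformly $O(t)$ and is determined by $g_{[l]}$. That function is specified by $O(L/t)$ intervals with endpoints on the grid. Hence the number $N$ of links at level $l$ satisfies $\log(1+N)\lesssim L^2/t$.

We use the following consequence of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10). Suppose each of $N$ sums has independent centered terms bounded by $b$, and variance at most $\varsigma^2$. Then the expected maximum of their absolute values is at most a constant times
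$$
\varsigma\{\log(1+N)\}^{1/2}+b\log(1+N). \tag{A.1}
$$

*The term $T_n-T$.* Replacing $U_j$ by $U_jI(|U_j|\le1)$ in $T_n$ costs at most $n^{-1/2}$ in expectation, uniformly in $g$. The mean of the resulting sum is within $n^{-1/2}$ of $T(s_g)$. Apply (A.1) at each level with $b\lesssim t/n$ and $\varsigma\lesssim tn^{-1/2}$. This gives $E\max_g|T_n(s_g)-T(s_g)|\lesssim L^3n^{-1/2}$.

*Smoothing bias.* Let $Y$ have the Fejér distribution with characteristic function $(1-|\omega|/n)_+$, so that $P(|Y|>y)\lesssim1/(ny)$. By Parseval's identity, (2) with $\phi_0$ in place of $\widetilde\phi$ equals $T(v)$ with $X+Y$ in place of $X$. Since $f_0$ has total variation at most $2\kappa$, for $v=s_g$ this differs from $T(v)$ by at most $E\min(2,2\kappa|Y|)\lesssim\kappa L/n$.

It remains to bound $\mathcal E(v)$, defined as (2) with $\widetilde\phi-\phi_0$ in place of $\widetilde\phi$. Write $\Phi=(\phi_j^\circ)_{j\le n}$. We have $|\phi_0(\omega)|\lesssim\kappa/(1+|\omega|)$ and
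$$
E\widetilde\phi-\phi_0=\frac{\phi_0}{H}\Big\{\sum_k\overline{\phi_k^\circ}(\phi_k-\phi_k^\circ)-1-|\omega|\Big\}.
$$
The sum has modulus at most $2H^{1/2}$. Consequently
$$
|E\widetilde\phi-\phi_0|\lesssim\kappa\{(1+|\omega|)H\}^{-1/2},\qquad E|\widetilde\phi-E\widetilde\phi|^2\le1/H. \tag{A.2}
$$
Split $s_g$ into its outer part, on $2<|w|\le n$, and its inner part, on $|w|\le2$.

*The outer part.* For $w>2$ and $|u|\le1$, the function $g(w-u)$ is nonincreasing in $w$. Put $q(w)=Eg(w-U_j^\circ)$. For $2<w<w'\le n$, the numerator of $s_{gj}$ changes by at most $q(w)-q(w')$, whence
$$
|s_{gj}(w')-s_{gj}(w)|\le2\{1-q(w')/q(w)\}\le2\log\{q(w)/q(w')\}.
$$
The negative half-line is similar. Thus each outer part has total variation $O(L)$, and its transform is $O\{\min(n,L/|\omega|)\}$. By (A.2) and the Cauchy–Schwarz inequality, the expected maximum of $|\mathcal E|$ over outer parts is at most a constant times
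$$
\kappa n^{-1/2}\int_0^n|\Phi'|H^{-1/2}\min(n,L/\omega)\,d\omega\lesssim\kappa L^4n^{-1/2}.
$$
Here we used $|\Phi'|\le n^{1/2}\le2|\Phi|$ for $\omega\le1$, and Lemma 1 on unit intervals for $\omega\ge1$.

*The inner part.* Suppose the $v_j$ are supported in $[-2,2]$ and are uniformly $O(t)$. Write $\mathcal E(v)=\int aH^{1/2}(\widetilde\phi-\phi_0)\,d\omega$, where
$$
a(\omega)=\frac{(1-|\omega|/n)_+}{2\pi i\,n\,H(\omega)^{1/2}}\sum_jv_j^*(-\omega)\phi_j^{\circ\prime}(\omega),\qquad a_m=\int_m^{m+1}|a|\quad(m\in\mathbb Z).
$$
Sobolev's inequality on unit intervals and Plancherel's identity give
$$
\sum_m\sup_{[m,m+1]}|v_j^*|^2\lesssim\int(1+w^2)v_j(w)^2dw\lesssim t^2.
$$
Only $O(n)$ of the $a_m$ are nonzero. By Lemma 1 and the Cauchy–Schwarz inequality,
$$
\sum_ma_m^2\lesssim t^2L^4/n,\qquad \int|a(\omega)|(1+|\omega|)^{-1/2}d\omega\lesssim tL^{5/2}n^{-1/2}. \tag{A.3}
$$
Together with (A.2), this gives $|E\mathcal E(v)|\lesssim\kappa tL^{5/2}n^{-1/2}$.

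The random part of $\mathcal E(v)$ is $\sum_k(\xi_k-E\xi_k)$, where $\xi_k=\int a\,\overline{\phi_k^\circ}H^{-1/2}e^{i\omega W_k}d\omega$. Since $H\ge1+|\omega|$, (A.3) gives $|\xi_k|\lesssim tL^{5/2}n^{-1/2}$. Moreover $\sum_k|\phi_k^\circ(\omega)\phi_k^\circ(\omega')|\le\{H(\omega)H(\omega')\}^{1/2}$, so
$$
\sum_kE|\xi_k|^2\le\iint|a(\omega)a(\omega')\phi_0(\omega-\omega')|\,d\omega\,d\omega'
\lesssim\kappa\sum_{m,m'}\frac{a_ma_{m'}}{1+|m-m'|}\lesssim\frac{\kappa t^2L^5}{n}.
$$
By (A.1), the inner parts of the links at level $l$ contribute at most a constant times
$$
n^{-1/2}\{\kappa tL^{5/2}+(\kappa t)^{1/2}L^{7/2}+L^{9/2}\}.
$$
Summing over $t=2^{-l}$, $0\le l\le D$, proves (4). ∎

### A.3 A Pointwise Comparison of Posterior Means

Consider one error with distribution in $\mathcal U$, scaled so that $A=1$. The law of $U^\circ$ is also in $\mathcal U$. For $X\sim F\in\mathcal U$, write $X=\theta V$ and $U^\circ=aV'$ as in Khinchine's theorem, with $|a|\le1$. Let $I_a$ denote the closed interval with endpoints $0$ and $a$.

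Given $(a,\theta)$ and $w\ne0$, let $k(w)$ be the density of $X+U^\circ$. It is trapezoidal if $a\theta\ne0$, uniform on a closed interval if exactly one of $a,\theta$ is zero, and zero otherwise. Where $k(w)>0$, the conditional mean $m(w)$ of $U^\circ$ is the midpoint of $I_a\cap(w-I_\theta)$. Elsewhere put $m(w)=0$.

Averaging over $(a,\theta)$, define
$$
p_F=Ek,\qquad s_F^\circ=E(mk)/p_F,\qquad\lambda_F(w)=\log\{w^2/p_F(w)\},
$$
with $s_F^\circ=0$ where $p_F=0$ and at $w=0$. This is the version used in (5). Since $k\le1/\max(|a|,|\theta|)$ and $k$ vanishes for $|w|>|a|+|\theta|$, we have $p_F(w)\le2/|w|$. We argue for $w>0$; reflection handles $w<0$.

**Lemma A.2.** *The function $p_F(w)/w$ is nonincreasing on $(0,\infty)$. If $0<w<w'$ and $p_F(w')>0$, then*
$$|s_F^\circ(w')-s_F^\circ(w)|\le3\{\lambda_F(w')-\lambda_F(w)\}.$$

*Proof.* The function $k$ is concave on an interval containing zero and vanishes outside it. Hence $\pi(w)=k(w)/w$ is nonincreasing, and so is $\bar\pi=E\pi=p_F/w$.

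Where $k>0$, the endpoints of $I_a\cap(w-I_\theta)$ are piecewise linear in $w$ with slopes 0 or 1. If both slopes are 1, then $w\in I_a$, so $m'=1\le1/w$. If exactly one slope is 1, then $m'=1/2$, and $|k'|/k\ge1$ because the intersection has length at most one. In all cases
$$
0\le m'\le\frac1w+\frac{|k'|}{2k}\le\frac3{2w}+\frac{|\pi'|}{2\pi}.
$$
Integrate this and use $y\log(x/y)\le x-y$ to obtain
$$
\pi(w')|m(w')-m(w)|\le\tfrac32\pi(w')\log(w'/w)+\tfrac12\{\pi(w)-\pi(w')\}.
$$
This holds trivially when $\pi(w')=0$. Now
$$
\bar\pi(w)\{s_F^\circ(w')-s_F^\circ(w)\}=E[\pi(w')\{m(w')-m(w)\}]+E[\{s_F^\circ(w')-m(w)\}\{\pi(w)-\pi(w')\}].
$$
Since $|m|\le1$ and $|s_F^\circ|\le1$, it follows that
$$
|s_F^\circ(w')-s_F^\circ(w)|\le\tfrac32\log(w'/w)+\tfrac52\log\{\bar\pi(w)/\bar\pi(w')\}.
$$
Finally, $\lambda_F(w)=\log w-\log\bar\pi(w)$. ∎

For an interval $J$ put $P_F^\circ(J)=P(X+U^\circ\in J)$ and $M_F^\circ(J)=E\{U^\circ I(X+U^\circ\in J)\}$. A subscript 0 refers to $F_0$.

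**Lemma A.3.** *Let $F_0$ and the error distribution belong to $\mathcal U$. Let $\epsilon\ge1/n$, $\eta\ge0$, and $E\{U^2I(|U|>A)\}\le A^2\min(\epsilon,1/2)$. Consider all $F\in\mathcal U$ that satisfy*
$$
|P_F^\circ(J)-P_0^\circ(J)|+A^{-1}|M_F^\circ(J)-M_0^\circ(J)|\le\epsilon+\eta P_0^\circ(J)^{1/2} \tag{A.4}
$$
*for every interval $J\subset\{A/n\le|w|\le nA\}$. There is one Borel function $e$ such that the rule (5) satisfies $|s_F-s_0|\le e$ for all these $F$, and*
$$
E\,e(W)^2\lesssim A^2\{\epsilon L^2+(\eta^2L)^{2/3}\}.
$$

*Proof.* Take $A=1$ and write $p=p_{F_0}$, $\lambda=\lambda_{F_0}$. The function $\lambda$ is nondecreasing and is at least $-4L$ on $[1/n,n]$. Let $J_*=\{w\in[1/n,n]:\lambda(w)\le4L\}$. On the rest of $[1/n,n]$ we have $p\le n^{-2}$, so that part has probability at most $1/n$.

*Cells.* For $0<t\le1$, divide $J_*$ into $O(L/t)$ intervals on each of which $\lambda$ varies by at most $t$. On such a cell both $\log w$ and $\log p(w)$ vary by at most $t$. Put
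$$
b=\epsilon/t+\eta^2/t^2,\qquad h=b/p(w).
$$
Call $w$ *$t$-good* if $[w-2h,w+2h]$ lies in its cell. In each cell, the points that are not $t$-good have $P_0^\circ$-mass at most $4e^tb$. Hence
$$
P_0^\circ\{w\in J_*:\ w\text{ is not }t\text{-good}\}\lesssim\min(1,\ L\epsilon/t^2+L\eta^2/t^3). \tag{A.5}
$$

*Good points.* Let $w$ be $t$-good. Consider the intervals $[w-2h,w-h]$, $J=[w-h,w+h]$ and $[w+h,w+2h]$. Their $P_0^\circ$-masses are $b$, $2b$ and $b$, up to factors $1+O(t)$. For each of them the right side of (A.4) is $O(tb)$, so their $P_F^\circ$-masses have the same form.

Because $p_F(y)/y$ is nonincreasing, its values on $J$ lie between its averages over the two outer intervals. Both averages equal $\{1+O(t)\}p(w)/w$. Thus $\lambda_F$ varies by $O(t)$ on $J$, provided $t\le t_0$ for a small absolute constant $t_0$.

By Lemma A.2, $s_F^\circ(w)$ is within $O(t)$ of its weighted average $M_F^\circ(J)/P_F^\circ(J)$, and the same holds for $F_0$. By (A.4) the two averages differ by $O(t)$. Therefore $|s_F^\circ(w)-s_0^\circ(w)|\le Ct$.

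*The envelope.* Let $t$ range over those numbers $t_02^{-l}$, $l\ge0$, that are at least $t_0/n$. On $J_*$ set $e^\circ(w)=\min(2,Ct)$ for the smallest such $t$ at which $w$ is good. At all other points of $[1/n,n]$ set $e^\circ=2$. Then $|s_F-s_0^\circ|\le e^\circ$ on $[1/n,n]$, and (A.5) gives
$$
\int_{1/n}^n(e^\circ)^2p\lesssim n^{-1}+\sum_t\min(t^2,\ L\epsilon+L\eta^2/t)\lesssim\epsilon L^2+(\eta^2L)^{2/3}.
$$

For $|w|<1/n$ and $|w|>n$, the rule (5) does not depend on $F$, and we set $e^\circ=|s_F-s_0^\circ|$. The region $|w|>n$ contributes $O(1/n)$ by Lemma A.1(ii). By Jensen's inequality and (1), the region $|w|<1/n$ contributes at most
$$
E\{(U^\circ)^2I(|X+U^\circ|<1/n)\}\le\frac4{n^2}+E\Big\{(U^\circ)^2\frac{2/n}{|U^\circ|-1/n}I(|U^\circ|>2/n)\Big\}\lesssim\frac1n .
$$
Take $e=e^\circ+|s_0^\circ-s_0|$ and apply Lemma A.1(i). ∎

### A.4 Proof of Lemma 2

Let $G=1+\sum_j|\phi_j^\circ|^2$. For $F\in\mathcal K(\epsilon)$, the difference $\Delta=\phi_F-\phi_0$ satisfies
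$$
G^{1/2}|\Delta|\le2+n^{1/2}\epsilon+4\le7n^{1/2}\epsilon\quad\text{on }\Omega. \tag{A.6}
$$

*From frequencies to intervals.* Fix $j$ and rescale so that $A_j=1$. Let $\mu$ be either $P_F^\circ-P_0^\circ$ or $M_F^\circ-M_0^\circ$. Its Fourier transform $\mu^*$ is $\phi_j^\circ\Delta$ or $-i\phi_j^{\circ\prime}\Delta$, and $|\mu|\le P_F^\circ+P_0^\circ$.

Let $J\subset\{1/n\le|w|\le n\}$ be an interval. Convolve $\mu$ with the law of a variable $Y$ whose characteristic function is $(1-|\omega|/n^2)_+$. We have $P(|Y|>n^{-3/2})\lesssim n^{-1/2}$. Within distance $n^{-3/2}$ of the endpoints of $J$, both $p_F$ and $p_{F_0}$ are at most $4n$. The convolution therefore changes $\mu(J)$ by $O(n^{-1/2})$, and Fourier inversion gives
$$
|\mu(J)|\lesssim n^{-1/2}+\int_0^{n^2}|\mu^*(\omega)|\min(n,1/\omega)\,d\omega .
$$
Frequencies below $n^{-2}$ contribute $O(1/n)$. Return to the original scale and use (A.6). Then (A.4) holds for observation $j$ with $\eta=0$ and with $\epsilon$ replaced by
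$$
\epsilon_j=C(n^{-1/2}+n^{1/2}\epsilon B_j),\qquad 
B_j=\int_{\Omega_j}\frac{|\phi_j^\circ|+|\phi_j^{\circ\prime}|/A_j}{G^{1/2}}\,\frac{d\omega}\omega .
$$
Lemma A.3 provides envelopes with $Ee_j(W_j)^2\lesssim A_j^2\epsilon_jL^2$. It remains to show that
$$
\sum_jB_j\lesssim n^{1/2}L^{7/2}. \tag{A.7}
$$

*Summing over scales.* Let $\mathcal S_k=\{j:2^{k-1}<A_j\le2^k\}$ have $n_k$ elements, and put $\Phi_k(y)=\{\phi_j^\circ(2^{-k}y)\}_{j\in\mathcal S_k}$. By the Cauchy–Schwarz inequality,
$$
\sum_{j\in\mathcal S_k}B_j\le n_k^{1/2}\int_{n^{-2}}^{2n^2}\frac{|\Phi_k(y)|+2|\Phi_k'(y)|}{G(2^{-k}y)^{1/2}}\,\frac{dy}y. \tag{A.8}
$$
We bound the right side in two ways.

First, $G(2^{-k}y)\ge1+|\Phi_k(y)|^2$. For $y\le1$ we have $|\Phi_k'|\le n_k^{1/2}\le2|\Phi_k|$, and for $y\ge1$ Lemma 1 applies on unit intervals. So (A.8) is $O(n_k^{1/2}L^3)$.

Second, observations that are much more precise keep $G$ large. Let $d=\lceil2\log_2n\rceil+1$ and $N_k=\sum_{l\ge1}n_{k-ld}$. If $A_j\le2^{k-d}$ and $y\le2n^2$, then $2^{-k}yA_j\le1$, so $|\phi_j^\circ(2^{-k}y)|\ge1/2$. Hence $G\ge1+N_k/4$ on the range of integration, and (A.8) is $O\{n_kL(1+N_k)^{-1/2}\}$.

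For $n_k>0$, the two bounds together give
$$
\sum_{j\in\mathcal S_k}B_j\lesssim\frac{L^3n_k}{(n_k+N_k)^{1/2}}\le2L^3\{(n_k+N_k)^{1/2}-N_k^{1/2}\}.
$$
Since $N_{k+d}=n_k+N_k$, the right side telescopes along each residue class of $k$ modulo $d$. Summing over the $d$ classes with the Cauchy–Schwarz inequality gives $O\{L^3(dn)^{1/2}\}$, which is (A.7). ∎

### A.5 Proof of Theorem 3

We first treat the case $\sigma_j=1$ for all $j$. Take $A=4L$, so that $E\{U^2I(|U|>A)\}\le A^2/n$ for both error laws. Write $P_F(J)=P(W\in J)$ and $M_F(J)=E\{UI(W\in J)\}$ for the untruncated measures, and let $p$ now denote the density of $P_F$.

We claim that for each interval $J$ of length $O(nL)$ there is a function $T_J$ such that, for every $F$,
$$
|T_J|\lesssim L^2,\qquad E\,T_J(W)^2\lesssim L^4\{P_F(J)+1/n\},\qquad|E\,T_J(W)-M_F(J)|\lesssim1/n. \tag{A.9}
$$

*Laplace errors.* Let $\psi(u)=e^{-|u|}/2$ and $K(u)=\operatorname{sign}(u)e^{-|u|}$. Fourier transforms show that $(K*\psi)(u)=u\psi(u)$. Thus $T_J(y)=\int_JK(w-y)dw$ is unbiased for $M_F(J)$ and is bounded by 2.

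By the Cauchy–Schwarz inequality, $T_J(y)^2\le4\int_Je^{-3|w-y|/2}dw$. Since $p(y)\le e^{|w-y|}p(w)$, we get $ET_J(W)^2\le16P_F(J)$.

*Normal errors.* By Tweedie's formula (Robbins, 1956), $M_F$ has density $-p'$. Put $h=1/L$ and $k=\lceil L\rceil$. Bernstein's inequality for polynomials states that $|q'(0)|\le(k/h)\max_{[-h,h]}|q|$ when $q$ has degree less than $k$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-h,h]$ with total variation $\|\nu\|\le k/h\lesssim L^2$ such that $\int q\,d\nu=q'(0)$ for all such $q$.

Let $T_J(y)=\nu\{u:y+u\in J\}$. Then $|T_J|\le\|\nu\|$ and $ET_J(W)=\int_J\int p(w-u)\,d\nu(u)\,dw$. Fourier inversion gives $|p^{(k)}|\le(2\pi)^{-1}\int|\omega|^ke^{-\omega^2/2}d\omega\le k!$. By Taylor's theorem the bias is $O(nL\|\nu\|h^k)=O(1/n)$.

Also $ET_J(W)^2\le\|\nu\|^2\sup_{|u|\le h}P(W+u\in J)$, and
$$
P(W+u\in J)=E\{I(W\in J)e^{uU-u^2/2}\}\le eP_F(J)+E\{e^{|U|}I(|U|>L)\}\lesssim P_F(J)+1/n .
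$$
This proves (A.9).

*The estimator.* Let $\mathbb P_n$ be the empirical measure and $\widehat\rho(J)=\{\mathbb P_n(J)L/n\}^{1/2}+L/n$. As in Section 3.3, choose $\widehat F\in\mathcal U$ to minimize, to within one,
$$
\max_J\frac{|P_F(J)-\mathbb P_n(J)|+|M_F(J)-\mathbb P_nT_J|}{\widehat\rho(J)} .
$$
The maximum is over the intervals in $[-nA,nA]$ with endpoints in $n^{-1}\mathbb Z$.

Put $\rho(J)=\{P_0(J)L/n\}^{1/2}+L/n$. There are polynomially many intervals. By Bernstein's inequality and (A.9), with probability at least $1-1/n$ all of them satisfy
$$
|\mathbb P_n(J)-P_0(J)|\lesssim\rho(J),\qquad|\mathbb P_nT_J-M_0(J)|\lesssim L^2\rho(J).
$$
The first bound implies that $\widehat\rho$ and $\rho$ agree up to constant factors. On this event, therefore,
$$
|P_{\widehat F}(J)-P_0(J)|+|M_{\widehat F}(J)-M_0(J)|\lesssim L^2\rho(J).
$$
The densities of $P_F$ and $M_F$ are bounded by one, so moving the endpoints off the grid costs $O(1/n)$. Truncating the error changes $P_F(J)$ and $M_F(J)/A$ by $O(1/n)$. Hence $\widehat F$ satisfies (A.4) with $\epsilon=CL^3/n$ and $\eta^2=CL^5/n$.

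The exceptional event contributes $O(A^2/n)$ to the regret, by the argument preceding (6). Lemma A.3 now shows that $\widehat X_j=W_j-s_{\widehat Fj}(W_j)$ has, for every $j$,
$$
r_j\lesssim L^2\{L^5/n+(L^6/n)^{2/3}\}\lesssim L^6n^{-2/3}. \tag{A.10}
$$

*Unequal scales.* Relabel so that $\sigma_1\le\cdots\le\sigma_n$. To estimate $X_m$, add independent noise to each $W_j$ with $j<m$, so that its total error has scale $\sigma_m$.

In the Normal case the added noise is Normal with variance $\sigma_m^2-\sigma_j^2$. In the Laplace case it is zero with probability $\sigma_j^2/\sigma_m^2$, and otherwise is Laplace with scale $\sigma_m$. Its characteristic function is then $(1+\sigma_j^2\omega^2)/(1+\sigma_m^2\omega^2)$, as required.

For $m\ge4$, apply (A.10) to these $m$ identically distributed observations. This gives $r_m\lesssim\sigma_m^2L^6m^{-2/3}$. For $m<4$ use $\widehat X_m=W_m$. Summing over $m$ proves the theorem. Averaging over the added noise removes the randomization and cannot increase the regret. ∎

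### A.6 Proof of Theorem 4

Constants now depend on the error distribution, $\|\cdot\|$ is the $L_2$ norm, and $R$ is large. Center the errors, which preserves simple zeros of $\phi$, and let $\sigma^2=EU^2$. Define the operators
$$
(\mathsf Pd)(w)=E\,d(w-U),\qquad(\mathsf Nd)(w)=E\{Ud(w-U)\}.
$$

Let $f_*(x)=(5R-|x|)_+/(25R^2)$. Call $h$ *admissible* if it is smooth, even, supported in $R\le|x|\le2R$, has integral zero, and satisfies $|h|,|h'|\le1/(25R^2)$. Then $f_*+h$ is a symmetric unimodal density, bounded by $B$ for large $R$, with Lipschitz constant $O(R^{-2})$.

Write $p_h=\mathsf P(f_*+h)$ and $s_h=\mathsf N(f_*+h)/p_h$, and put $p_*=\mathsf Pf_*$. On $J=[-4R,4R]$ we have $p_h\asymp1/R$. Since $EU=0$, the Lipschitz bound gives $|s_h|\lesssim1/R$ on $J$.

*Reduction.* Given the other $n-1$ observations, $W_j-\widehat X_j$ is a function $\widehat s$ of $W_j$. Under $f_*+h$, therefore,
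$$
r_j\gtrsim R^{-1}E\int_J(\widehat s-s_h)^2 .
$$
We bound this from below on average over a finite set of $h$ that does not depend on $j$.

*Separation.* Let $d=h_1-h_2$ be a difference of admissible functions. Then
$$s_{h_1}-s_{h_2}=(\mathsf Nd-s_{h_2}\mathsf Pd)/p_{h_1}\quad\text{on }J.$$
We have $\|\mathsf Pd\|\le\|d\|$. The norm of $\mathsf Nd$ outside $J$ is at most $E\{|U|I(|U|>2R)\}\|d\|\lesssim\|d\|/R$. It follows that
$$
\|\mathsf Nd\|\gtrsim\|d\|\ \text{ and }\ \|d\|^2\gtrsim R^{-3}\quad\Longrightarrow\quad R^{-1}\int_J(s_{h_1}-s_{h_2})^2\gtrsim R^{-2}. \tag{A.11}
$$

*Information.* Since $|h|\le f_*/R$, we have $|\mathsf Ph|\le p_*/R$. Also $\int_{J^c}|\mathsf Ph|\le P(|U|>2R)\int|h|\lesssim R^{-3}$. Hence
$$
\chi^2(p_h,p_*)=\int(\mathsf Ph)^2/p_*\lesssim R\|\mathsf Ph\|^2+R^{-4}. \tag{A.12}
$$

*Part (a).* Fix a smooth nonzero $b$ supported in $(0,1)$, with $\int b=0$ and $|b|,|b'|\le1/25$. For a constant $\ell\ge1$, let $K=\lfloor R/\ell\rfloor$. The functions
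$$
h_\tau(x)=R^{-2}\sum_{k=0}^{K-1}\tau_k\,b\{(|x|-R)/\ell-k\},\qquad\tau\in\{0,1\}^K,
$$
are admissible. Every difference $d$ of two of them satisfies $\|d'\|=c_1\|d\|/\ell$ and $\|d''\|=c_2\|d\|/\ell^2$, where $c_1,c_2>0$ depend only on $b$. By Taylor's theorem,
$$
\|\mathsf Nd+\sigma^2d'\|\le E\{U^2\min(2\|d'\|,\ |U|\,\|d''\|)\}.
$$
By dominated convergence, we can fix $\ell$ so that the right side is at most $\sigma^2\|d'\|/2$. Then $\|\mathsf Nd\|\gtrsim\|d\|$.

The Varshamov–Gilbert bound supplies at least $2^{K/8}$ vectors $\tau$ at mutual Hamming distance at least $K/8$ (Tsybakov, 2009, Lemma 2.9). Their differences have $\|d\|^2\gtrsim R^{-3}$, so (A.11) applies.

By (A.12), the Kullback–Leibler divergence of each sample distribution from that under $f_*$ is $O(nR^{-2})$. Take $R=Cn^{1/3}$ with $C$ large, so that this is a small multiple of $K$. Fano's inequality then bounds the average regret below by a multiple of $R^{-2}\asymp n^{-2/3}$.

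*Part (b).* Let $\beta$ be smooth, even, nonzero and supported in $1\le|y|\le2$. For a small constant $c_3>0$, the function
$$
h(x)=c_3R^{-2}\frac{d}{dx}\{\beta(x/R)\sin\omega_0x\}
$$
is admissible, and $\|h\|^2\asymp R^{-3}$. Its transform has modulus
$$
\frac{c_3|\omega|}{2R}\,\big|\beta^*\{R(\omega+\omega_0)\}-\beta^*\{R(\omega-\omega_0)\}\big| .
$$
The function $\beta^*$ decays faster than any power, and $\phi$ is Lipschitz and vanishes at $\pm\omega_0$. Plancherel's identity therefore gives $\|\mathsf Ph\|^2\lesssim R^{-5}$. Since $\phi'$ is bounded and continuous, it also gives $\|\mathsf Nh\|/\|h\|\to|\phi'(\omega_0)|>0$.

Thus (A.11) holds for the pair $h$ and $0$, while (A.12) is $O(R^{-4})$. With $R=n^{1/4}$, the two sample distributions have bounded $\chi^2$ divergence. Le Cam's two-point inequality (Tsybakov, 2009, Theorem 2.2) bounds the average regret below by a multiple of $R^{-2}=n^{-1/2}$. ∎
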